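# DESCENT-CONSTRAINED SQP METHODS: LOCAL CONVERGENCE WITHOUT A LOCALIZATION ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SQP subproblem with an exact Hessian may have KKT points far from the Newton step, even at a solution. Local convergence theorems therefore assume that the subproblem solver returns a nearby one. We show that one linear inequality, a variant of the descent-constraint of Gould and Robinson [*SIAM J. Optim.*, 20 (2010), pp. 2049–2079], can replace this assumption. When it is imposed at a feasible point near a strict local minimizer of a quadratic program, the inequality leaves no other KKT point. If the feasible set is a cone with vertex at the minimizer, this remains true up to the mountain-pass level, and that level is sharp. For inequality constrained nonlinear programs with Lipschitz continuous Hessians, we prove local quadratic convergence for every choice of KKT points of the modified subproblems. For classical SQP and for the Gould–Robinson algorithm we assume second-order sufficiency, a unique multiplier vector, and a penalty parameter exceeding every multiplier. For stabilized SQP we assume second-order sufficiency alone. An example shows that the original descent-constraint lacks this property.

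**Key words.** nonlinear programming, sequential quadratic programming, indefinite quadratic programming, localization condition, $\ell_1$-penalty function, stabilized SQP

**AMS subject classifications.** 49M37, 65K05, 90C20, 90C30, 90C55

## 1. Introduction.

In [7, 8], Gould and Robinson developed a second derivative sequential quadratic programming (SQP) method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0,\tag{NP}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Progress is measured by the merit function

$$\phi(x)=f(x)+\sigma\|[c(x)]^-\|_1,\qquad \sigma>0.$$

One version of the method computes an accelerator step from an indefinite quadratic program (QP). This QP contains an artificial *descent-constraint*, which keeps the step from being an ascent direction for the model. The local analysis in [8] shows that this constraint does not cut off the Newton step. It also assumes that the QP solver returns a solution of minimal norm [8, Theorem 3.14].

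Such *localization* assumptions go back to S. M. Robinson [16]. The reason for them is simple. The problem of minimizing $\xi-\frac12\xi^2$ subject to $\xi\ge0$ is its own SQP subproblem, and it has the KKT point $\xi=1$ however close the iterate is to the local minimizer $\xi=0$.

The other hypotheses of [16] have since been weakened considerably. Bonnans [1] needs only second-order sufficiency and uniqueness of the multipliers. For the stabilized SQP method of Wright [17], Fernández and Solodov [4] need only second-order sufficiency, and Hang and Sarabi [10] have recently extended this to piecewise linear-quadratic composite problems. All of these results select a nearby solution of the subproblem; see also [12].

We ask whether a descent-constraint can make this selection by itself. The constraint in [8] cannot. We give a polynomial problem in two variables on which the method, with *global* minimizers of its subproblems, fails to converge from starting points arbitrarily close to a regular solution. However, the answer changes if the constraint is written in the elastic variables of the subproblem. It is then still a single linear inequality, it involves no new parameter, and it has the following properties.

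* For a QP, it isolates a strict local minimizer from every base point in an explicit "well" around that minimizer (Theorem 3.2). A trust region centered at the same base point may fail to do so for every radius.
* Under the hypotheses of Bonnans, with $\sigma$ larger than every multiplier, *every* KKT point of the subproblem gives fast local convergence. This holds for the Gould–Robinson algorithm, with their bounds on the predictor matrices (Theorem 4.5), and for classical SQP (Theorem 4.6). Compared with [8, Theorem 3.14], we dispense with minimal-norm solutions, linear independence, strict complementarity, and exact solution of the accelerator subproblem.
* For stabilized SQP with Lipschitz continuous Hessians, every KKT point gives local quadratic convergence under second-order sufficiency alone (Theorem 4.7).

Section 2 states the algorithm and the new subproblem. Section 3 studies the descent-constraint for a fixed model, and section 4 derives the convergence results. The counterexample is in section 5, and section 6 discusses related approaches.

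**Notation.** We write $g(x)$ for the gradient of $f$, $J(x)$ for the Jacobian of $c$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$. A subscript $k$ or superscript $*$ denotes evaluation at $x_k$ or $x^*$. We set $[v]^-=\min(0,v)$ componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. A KKT pair $(x^*,y^*)$ of (NP) satisfies $\nabla_x\mathcal L(x^*,y^*)=0$ and $\min(c^*,y^*)=0$. For such a pair we define $H^*=\nabla_{xx}\mathcal L(x^*,y^*)$ and

$$\mathcal A_+=\{i:y_i^*>0\},\quad \mathcal A_0=\{i:c_i^*=y_i^*=0\},\quad \mathcal A=\mathcal A_+\cup\mathcal A_0,\quad \mathcal I=\{i:c_i^*>0\}.$$

The primal error is $e=x-x^*$.

## 2. The algorithm.

We first recall the steps used in [8]. Let

$$\ell_k(s)=f_k+g_k^Ts+\sigma\|[c_k+J_ks]^-\|_1 .$$

Given a positive-definite matrix $B_k$ and a radius $\Delta_k$, the *predictor step* $s_k^{\rm P}$ solves

$$\underset{s}{\text{minimize}}\ \ \ell_k(s)+\tfrac12s^TB_ks\quad\text{subject to}\quad\|s\|_\infty\le\Delta_k.\tag{2.1}$$

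Let $y_k^{\rm P}$ be a multiplier vector for the linearized constraints in the elastic form of (2.1). Define

$$H_k=\nabla_{xx}\mathcal L(x_k,y_k^{\rm P}),\qquad M_k(s)=\ell_k(s)+\tfrac12s^TH_ks,\qquad \Delta M_k(s)=M_k(0)-M_k(s).$$

The *Cauchy step* $s_k^{\rm CP}$ minimizes $M_k$ on the segment from $0$ to $s_k^{\rm P}$. If $s_k^{\rm P}\neq0$, then $\ell_k(s_k^{\rm P})<\ell_k(0)$ and hence $\Delta M_k(s_k^{\rm CP})>0$.

Let $\mathcal V_k=\{i:[c_k+J_ks_k^{\rm CP}]_i<0\}$ and, for a constant $\tau_f\ge1$,

$$X_k=\{s:\ [c_k+J_ks]_i\ge0\ \text{ for } i\notin\mathcal V_k,\ \ \|s-s_k^{\rm CP}\|_\infty\le\tau_f\Delta_k\}.$$

Written in terms of the full step $s$, the accelerator subproblem of [8] is

$$\underset{s\in X_k}{\text{minimize}}\ \ M_k(s)\quad\text{subject to}\quad\Big(g_k+H_ks_k^{\rm CP}-\sigma\sum_{i\in\mathcal V_k}\nabla c_i(x_k)\Big)^T(s-s_k^{\rm CP})\le0.\tag{EIQP}$$

The descent-constraint here linearizes both the quadratic term and the penalty term. We propose to linearize only the quadratic term:

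$$\underset{s\in X_k}{\text{minimize}}\ \ M_k(s)\quad\text{subject to}\quad\Lambda_k(s_k^{\rm CP};s)\le0,\tag{DQP}$$

where

$$\Lambda_k(s;s')=\ell_k(s')-\ell_k(s)+(H_ks)^T(s'-s).$$

The two subproblems coincide when $\mathcal V_k=\emptyset$. With elastic variables $v$, problem (DQP) becomes the QP

$$\begin{aligned}&\underset{s\in X_k,\ v\ge0}{\text{minimize}}&&f_k+g_k^Ts+\tfrac12s^TH_ks+\sigma\mathbf 1^Tv\\&\text{subject to}&&c_k+J_ks+v\ge0,\\&&&(g_k+H_ks_k^{\rm CP})^T(s-s_k^{\rm CP})+\sigma\mathbf 1^Tv\le\sigma\|[c_k+J_ks_k^{\rm CP}]^-\|_1 .\end{aligned}\tag{2.2}$$

We call a feasible point $s$ of (DQP) *$\varepsilon$-stationary* if $\Lambda_k(s;s')\ge-\varepsilon$ for all feasible $s'$, and *stationary* if this holds with $\varepsilon=0$.

Every KKT point $(s,v)$ of (2.2) gives a stationary point $s$. To see this, test the first-order condition against $(s',-[c_k+J_ks']^-)$ and use $\mathbf 1^Tv\ge\|[c_k+J_ks]^-\|_1$. In the same way, a primal and dual feasible point of (2.2) with total complementarity at most $\varepsilon$ gives an $\varepsilon$-stationary point.

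The following is [8, Algorithm 2.1] with the new subproblem. We have merged the two kinds of successful iteration and omitted the optional contraction of the radius.

**ALGORITHM 2.1.** Choose $x_0$, constants $\eta,\eta_s,\eta_c\in(0,1)$, $\tau_f\ge1$, $\kappa_\varepsilon\ge0$, radii $0<\Delta_{\min}\le\Delta_0\le\Delta_{\max}$, and an integer *max_fails* $\ge1$. Set *fails* $=0$. For $k=0,1,\dots$:

1. Compute $(s_k^{\rm P},y_k^{\rm P})$, and stop if $s_k^{\rm P}=0$. Compute $H_k$ and $s_k^{\rm CP}$.
2. Let $s_k$ be **any** $\varepsilon_k$-stationary point of (DQP), where
$$0\le\varepsilon_k\le\min\{2(1-\eta)\Delta M_k(s_k^{\rm CP}),\ \kappa_\varepsilon\|s_k^{\rm P}\|^4\}.$$
3. If *fails* $=0$, set $j=k$. Compute $\rho_k=\big(\phi(x_j)-\phi(x_k+s_k)\big)/\Delta M_j(s_j)$.
4. If $\rho_k\ge\eta_s$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and *fails* $=0$, and choose $\Delta_{k+1}\in[\max(\Delta_k,\Delta_{\min}),\Delta_{\max}]$.
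5. Otherwise the iteration *fails*. If *fails* $\le$ *max_fails*, set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\Delta_k$, and increase *fails* by one. If not, set $x_{k+1}=x_j$, $\Delta_{k+1}=\eta_c\Delta_j$, and *fails* $=0$.

Lemma 3.1 below gives $\Delta M_k(s_k)\ge\eta\,\Delta M_k(s_k^{\rm CP})$ at every iteration. This is the decrease condition on which the global theory of [7] rests.

## 3. Properties of the descent-constraint.

In this section $\ell$ is a finite, convex, piecewise linear function, $W$ is a symmetric matrix, and $X$ is a polyhedron. We define

$$M(w)=\ell(w)+\tfrac12w^TWw,\qquad\Lambda(w;w')=\ell(w')-\ell(w)+(Ww)^T(w'-w).$$

For a *base point* $\bar w$ we consider the problem

$$\underset{w\in X}{\text{minimize}}\ \ M(w)\quad\text{subject to}\quad\Lambda(\bar w;w)\le0,\tag{3.1}$$

with stationarity defined as in section 2. The feasible set is closed and convex, so local minimizers are stationary.

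Given a reference point $w^\circ$, we write $D(w)=\Lambda(w^\circ;w)$, together with $d=w-w^\circ$, $d'=w'-w^\circ$, and $\bar d=\bar w-w^\circ$. Direct expansion gives

$$\Lambda(w;w')=D(w')-D(w)+(Wd)^T(d'-d),\qquad M(w)-M(w^\circ)=D(w)+\tfrac12d^TWd.\tag{3.2}$$

### 3.1. Isolating a minimizer.

The idea of using a descent-constraint to force a decrease in the model is due to Gould and Robinson [7]. We need the model to be controlled along the whole step.

**LEMMA 3.1.** *If $\bar w\in X$ and $w$ is $\varepsilon$-stationary for* (3.1), *then $M\le M(\bar w)+\varepsilon/2$ on the segment from $\bar w$ to $w$.*

*Proof.* Let $p=w-\bar w$, so that $p^TWp=-\Lambda(\bar w;w)-\Lambda(w;\bar w)$. For $\alpha\in[0,1]$, convexity of $\ell$ gives

$$M(\bar w+\alpha p)-M(\bar w)\le\alpha\Lambda(\bar w;w)+\tfrac12\alpha^2p^TWp=(\alpha-\tfrac12\alpha^2)\Lambda(\bar w;w)-\tfrac12\alpha^2\Lambda(w;\bar w).$$

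Feasibility of $w$ gives $\Lambda(\bar w;w)\le0$. Since $\bar w$ is feasible, $\Lambda(w;\bar w)\ge-\varepsilon$. ∎

A stationary point therefore cannot lie beyond a ridge of the model. To make this quantitative, let $w^\circ$ be a strict local minimizer of $M$ on $X$, and define

$$\theta=\inf\{M(w):\ w\in X,\ w\ne w^\circ,\ \Lambda(w;w^\circ)=0\},\qquad\inf\emptyset=\infty.$$

The *well* $\mathcal W$ is the set of points joined to $w^\circ$ by a path in $\{w\in X:M(w)<\theta\}$. These definitions, and the argument for part (ii) below, adapt the constraint set of Nehari [14] and the potential well of Payne and Sattinger [15].

**THEOREM 3.2.** *Let $w^\circ$ be a strict local minimizer of $M$ on $X$.*

(i) *The well $\mathcal W$ is a neighborhood of $w^\circ$ in $X$. For every $\bar w\in\mathcal W$, the point $w^\circ$ is the only stationary point of* (3.1), *and it is the global minimizer.*

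(ii) *Suppose that $\ell$ is affine and $X-w^\circ$ is a cone. Then $\theta$ is the least value of $M$ at the other KKT points of $M$ on $X$, with $\theta=\infty$ if there are none. If $\theta<\infty$, one of these KKT points lies in the closure of $\mathcal W$, and* (i) *is false for every level larger than $\theta$.*

*Proof.* Since $X$ and $\ell$ are polyhedral, every $w\in X$ close to $w^\circ$ satisfies $w^\circ+2d\in X$ and $D(w^\circ+2d)=2D(w)$. By (3.2) there is therefore a $\delta>0$ such that

$$-\Lambda(w;w^\circ)=D(w)+d^TWd=\tfrac12\big(M(w^\circ+2d)-M(w^\circ)\big)>0\quad\text{for } w\in X,\ 0<\|d\|\le\delta.\tag{3.3}$$

First-order optimality also gives $D\ge0$ on $X$.

Suppose that $w\in X$, $w\neq w^\circ$, and $\Lambda(w;w^\circ)=0$. Then $\|d\|>\delta$ and $d^TWd=-D(w)\le0$. With $u=\delta d/\|d\|$, convexity of $D$ yields

$$2\big(M(w)-M(w^\circ)\big)=D(w)\ge D(w^\circ+u)\ge D(w^\circ+u)+u^TWu.$$

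By (3.3) and compactness, the right-hand side has a positive lower bound independent of $w$. Hence $\theta>M(w^\circ)$, and $\mathcal W$ is a neighborhood of $w^\circ$ in $X$.

Next let $w\in\mathcal W$ with $w\neq w^\circ$, and follow a path in $\mathcal W$ from $w$ until it first reaches $w^\circ$. Before the endpoint, the continuous function $\Lambda(\cdot\,;w^\circ)$ does not vanish, by the definition of $\theta$. Near the endpoint it is negative, by (3.3). Thus

$$\Lambda(w;w^\circ)<0\quad\text{for all } w\in\mathcal W\setminus\{w^\circ\}.\tag{3.4}$$

Now let $\bar w\in\mathcal W$. By (3.4), $w^\circ$ is feasible for (3.1), and it is stationary because $D\ge0$. If $w$ is any stationary point, Lemma 3.1 shows that $w\in\mathcal W$. Stationarity gives $\Lambda(w;w^\circ)\ge0$, so $w=w^\circ$ by (3.4).

This argument tests stationarity only against $\bar w$ and $w^\circ$. It therefore applies to a minimizer of (3.1) restricted to any box that contains these two points. Hence $w^\circ$ is the global minimizer, and (i) is proved.

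For (ii), let $b=\nabla M(w^\circ)$, so that $D(w)=b^Td$. By (3.3), $b^Td>0$ for every nonzero $d$ in the cone with $d^TWd\le0$. A ray of the cone therefore contains a nonzero solution of $b^Td+d^TWd=0$ exactly when $d^TWd<0$ along it. At that solution, $M-M(w^\circ)$ equals

$$R(d)=\frac{(b^Td)^2}{-2\,d^TWd},$$

and $R$ is constant along rays.

Every KKT point $w$ of $M$ on $X$ satisfies $\Lambda(w;w^\circ)=0$, as is seen by testing against $w^\circ$ and $w^\circ+2d$. So each KKT point other than $w^\circ$ has value at least $\theta$, and there is none if $\theta=\infty$.

Suppose that $\theta<\infty$. On unit vectors of the cone, $R(d)\to\infty$ as $d^TWd\uparrow0$. Hence $R$ attains its minimum at some $d_1$, which we scale so that $b^Td_1=-d_1^TWd_1$. Then

$$\nabla R(d_1)=b+Wd_1=\nabla M(w^\circ+d_1),$$

so $w_1=w^\circ+d_1$ is a KKT point with $M(w_1)=\theta$. Since $M(w^\circ+\alpha d_1)<\theta$ for $0\le\alpha<1$, the point $w_1$ lies in the closure of $\mathcal W$ and in the well of every larger level. For $\bar w=w_1$, it is a stationary point of (3.1). ∎

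Theorem 3.2 is invariant under affine changes of variables, and it has no analogue for a trust region in a standard norm. For example, let

$$X=\{(\xi,t):\xi\ge0\},\qquad M=\xi-\tfrac12\xi^2+\tfrac1{72}t^2,\qquad w^\circ=0.$$

Then $\theta=\frac12$ and $\bar w=(0,3)\in\mathcal W$. Replace the descent-constraint by $\|w-\bar w\|_p\le\Delta$ for any $p\in[1,\infty]$. If $\Delta<3$, then $w^\circ$ is infeasible. If $\Delta\ge3$, then $(3,3)$ is feasible and $M(3,3)<0$. Thus no radius makes $w^\circ$ the global minimizer.

### 3.2. An error bound on the whole feasible set.

For SQP we need estimates that are uniform in the iterate. We must also allow for a cluster of KKT points around the Newton step, which may occur without strict complementarity. In the next lemma, $\omega$ bounds the size of this cluster. The set $X$ may be unbounded, and $w$ is not assumed to be near $w^\circ$.

**LEMMA 3.3.** *Given $\lambda,\beta,K>0$, there are $\delta,C>0$, depending only on these numbers, with the following property. Let $\|W\|\le\beta$, $w^\circ\in X$, and $\omega\ge0$. Suppose that*

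(a) *every $w\in X\cup\{\bar w\}$ satisfies $D(w)\ge0$ and $d^TWd\ge\lambda\|d\|^2-K\big(D(w)^2+\omega^2\big)$;*

(b) *$D(\bar w)\le\delta$ and $\|\bar d\|\le\delta$; and*

(c) *$\bar w\in X$ or $\lambda\|\bar d\|^2\ge K\omega^2$.*

*Then* (3.1) *has a global minimizer, and every $\varepsilon$-stationary point $w$ satisfies*

$$\|w-w^\circ\|^2+|M(w)-M(w^\circ)|\le C(\omega^2+\varepsilon).\tag{3.5}$$

*If the descent-constraint is active at $w$, then also $\|\bar w-w^\circ\|^2\le C(\omega^2+\varepsilon)$.*

*Proof.* Choose $\delta$ so that $\delta+\beta\delta^2\le1/(4K)$ and $16K\beta^2\delta^2\le\lambda$. If $w$ is feasible, then (3.2) and (b) give

$$D(w)\le D(\bar w)+(W\bar d)^T(\bar d-d)\le\frac1{4K}+\beta\delta\|d\|.$$

Hence either $D(w)\le1/(2K)$ or $D(w)\le2\beta\delta\|d\|$. In both cases $KD(w)^2\le\frac12D(w)+\frac14\lambda\|d\|^2$, and (a) yields

$$d^TWd\ge\tfrac34\lambda\|d\|^2-\tfrac12D(w)-K\omega^2\quad\text{for every feasible } w.\tag{3.6}$$

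At the base point, (a) and (b) give

$$-\Lambda(\bar w;w^\circ)=D(\bar w)+\bar d^TW\bar d\ge\tfrac12D(\bar w)+\lambda\|\bar d\|^2-K\omega^2.\tag{3.7}$$

We claim that there is a feasible point $w'$ with

$$\tfrac12D(w')+\lambda\|d'\|^2\le K\omega^2.\tag{3.8}$$

If $w^\circ$ is feasible, take $w'=w^\circ$. Otherwise the left-hand side of (3.7) is negative, so $\bar w$ satisfies (3.8) strictly. Condition (c) then forces $\bar w\in X$, and we take $w'=\bar w$.

The feasible set is thus nonempty. By (3.2) and (3.6), $M$ is coercive on it, so a global minimizer exists.

Let $w$ be $\varepsilon$-stationary. Testing against $w'$ and using (3.2), we obtain

$$D(w)+d^TWd\le\varepsilon+D(w')+\tfrac14\lambda\|d\|^2+\frac{\beta^2}{\lambda}\|d'\|^2.$$

With (3.6) and (3.8), this gives

$$\tfrac12D(w)+\tfrac12\lambda\|d\|^2\le\varepsilon+K(3+\beta^2/\lambda^2)\,\omega^2.\tag{3.9}$$

Estimate (3.5) follows from (3.9) and (3.2).

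Finally, if $\Lambda(\bar w;w)=0$, then

$$D(\bar w)+\bar d^TW\bar d=D(w)+(W\bar d)^Td\le D(w)+\tfrac12\lambda\|\bar d\|^2+\frac{\beta^2}{2\lambda}\|d\|^2.$$

The last assertion now follows from (3.7) and (3.9). ∎

Since (3.5) applies to the global minimizer too, every $\varepsilon$-stationary point solves the nonconvex problem (3.1) globally to within $2C(\omega^2+\varepsilon)$.

## 4. Local convergence.

We fix a KKT pair $(x^*,y^*)$ and apply Lemma 3.3 to three methods. In each case the reference point is a KKT point of the usual subproblem that lies close to $x^*-x$. This point is used only in the proofs.

**DEFINITION 4.1** (second-order sufficient condition). *The* SOSC *holds at $(x^*,y^*)$ if $d^TH^*d>0$ for every nonzero $d$ in the critical cone*

$$\mathcal C=\{d:\ J^*_{\mathcal A_+}d=0,\ J^*_{\mathcal A_0}d\ge0\}.$$

### 4.1. Uniform estimates.

For fixed $\lambda,\beta>0$, let

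$$\mathcal H=\{H=H^T:\ \|H\|\le\beta,\ \ d^THd\ge4\lambda\|d\|^2\text{ for all } d\in\mathcal C\}.$$

When the SOSC holds, we choose $\lambda$ and $\beta$ so that $\mathcal H$ contains all symmetric matrices near $H^*$. All order estimates are uniform over $\mathcal H$. We also define

$$\nu(z)=\|z_{\mathcal A_+}\|_1+\|[z_{\mathcal A_0}]^-\|_1 .$$

This function is subadditive and satisfies $\nu(z)\le\|z_{\mathcal A}\|_1$. Finally, we fix $\gamma>0$ with $y_i^*\ge2\gamma$ for all $i\in\mathcal A_+$.

**LEMMA 4.2.** *There is a $K_0>0$ such that*

$$d^THd\ge\lambda\|d\|^2-K_0\,\nu\big(J(x)d\big)^2$$

*for all $d\in\mathbb R^n$, all $H\in\mathcal H$, and all $x$ near $x^*$.*

*Proof.* Write $d=p+q$, where $p$ is the projection of $d$ onto $\mathcal C$. Then $\|d\|^2=\|p\|^2+\|q\|^2$ and

$$d^THd\ge4\lambda\|p\|^2-2\beta\|p\|\|q\|-\beta\|q\|^2\ge2\lambda\|d\|^2-\Big(2\lambda+\beta+\frac{\beta^2}{2\lambda}\Big)\|q\|^2.$$

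By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence

$$\|q\|=O\big(\nu(J^*d)\big)=O\big(\nu(J(x)d)+\|e\|\|d\|\big).$$

For small $e$, the contribution of the last term is at most $\lambda\|d\|^2$. ∎

We now omit the argument $x$ from $f$, $g$, $c$, and $J$. Consider the usual subproblem

$$\underset{s}{\text{minimize}}\ \ q(s)=g^Ts+\tfrac12s^THs\quad\text{subject to}\quad c+Js\ge0,\tag{4.1}$$

and define

$$\omega=\|\nabla_x\mathcal L(x,y^*)-He\|+\|e\|^2.\tag{4.2}$$

We always have $\omega=O(\|e\|)$, and $\omega=o(\|e\|)$ as $(x,H)\to(x^*,H^*)$. If the Hessians of $f$ and $c$ are Lipschitz continuous near $x^*$, then $\omega=O(\|e\|^2+\|H-H^*\|\|e\|)$.

The next lemma is essentially known [1, 12]. We include a proof because we need uniformity over $\mathcal H$.

**LEMMA 4.3.** *Suppose that $y^*$ is the only multiplier vector at $x^*$. For $x$ near $x^*$ and $H\in\mathcal H$, the following hold.*

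(i) *Every KKT pair $(s,y)$ of* (4.1) *with $[c+Js]_{\mathcal I}>0$ satisfies $\|y-y^*\|=O(\omega+\|e+s\|)$.*

(ii) *Problem* (4.1) *has a KKT pair $(s^\circ,y^\circ)$ such that $z^\circ=c+Js^\circ$ satisfies*

$$\|e+s^\circ\|+\|y^\circ-y^*\|+\|z^\circ_{\mathcal A}\|=O(\omega),\qquad z^\circ_{\mathcal A_+}=0,\qquad z^\circ_{\mathcal I}>0.$$

*Proof.* Let $\mathcal K=\{v:v_{\mathcal I}=0,\ v_{\mathcal A_0}\ge0\}$. If $v\in\mathcal K$ and $J^{*T}v=0$, then $y^*+\alpha v$ is a multiplier vector for small $\alpha>0$, so $v=0$. By compactness and continuity there is a $\kappa>0$ such that

$$\|J^Tv\|\ge\kappa\|v\|\quad\text{for all } v\in\mathcal K\text{ and all } x\text{ near } x^*.\tag{4.3}$$

In (i) we have $y-y^*\in\mathcal K$ and

$$J^T(y-y^*)=\big(\nabla_x\mathcal L(x,y^*)-He\big)+H(e+s),$$

so (i) follows from (4.3).

For (ii), let $b=c-Je=c^*+O(\|e\|^2)$. The compact convex set $\{[b+Jp]_{\mathcal A}:\|p\|\le\|b_{\mathcal A}\|/\kappa\}$ meets the cone $\{z_{\mathcal A}:z_{\mathcal A_+}=0,\ z_{\mathcal A_0}\ge0\}$. Otherwise separation would give a $v\in\mathcal K$ with $v^Tb+\|b_{\mathcal A}\|\|J^Tv\|/\kappa<0$, contrary to (4.3). Hence (4.1) has a feasible point $\hat s=-e+O(\|e\|^2)$ for which $\hat z=c+J\hat s$ satisfies $\hat z_{\mathcal A_+}=0$ and $\hat z_{\mathcal A}=O(\|e\|^2)$.

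Let $s=\hat s+d$ be feasible, and let $z=c+Js$. Then $y^{*T}z\ge\gamma\nu(z)$ and $\nu(Jd)\le\nu(z)+O(\omega)$. Lemma 4.2 gives

$$\begin{aligned}q(s)-q(\hat s)&=y^{*T}z+\big(\nabla_x\mathcal L(x,y^*)+H\hat s\big)^Td+\tfrac12d^THd\\&\ge\gamma\nu(z)-K_0\nu(z)^2+\tfrac12\lambda\|d\|^2-O(\omega\|d\|+\omega^2).\end{aligned}$$

On a ball about $\hat s$ of small fixed radius we have $\nu(z)\le\gamma/K_0$. A minimizer $s^\circ$ of (4.1) restricted to this ball therefore satisfies $s^\circ-\hat s=O(\omega)$. It is interior to the ball, so it is a KKT point of (4.1).

The estimates for $z^\circ_{\mathcal A}$ and $z^\circ_{\mathcal I}$ are now immediate, and the estimate for $y^\circ$ follows from (i). Since $y^\circ_{\mathcal A_+}>0$, complementarity gives $z^\circ_{\mathcal A_+}=0$. ∎

**LEMMA 4.4.** *In the setting of Lemma* 4.3, *let $\sigma>\|y^*\|_\infty$. Take*

$$\ell(s)=f+g^Ts+\sigma\|[c+Js]^-\|_1,\qquad W=H,\qquad w^\circ=s^\circ.$$

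*Then the inequalities in Lemma* 3.3(a) *hold on all of $\mathbb R^n$, with $\omega$ given by* (4.2) *and with $K$ independent of $x$ and $H$. If $\mathcal A_0=\emptyset$, they hold with $0$ in place of $\omega$. Condition* (b) *holds whenever $e$ and the base point are sufficiently small.*

*Proof.* Decrease $\gamma$, if necessary, so that $\|y^*\|_\infty\le\sigma-2\gamma$. For $x$ near $x^*$ we then have $y^\circ_i\ge\gamma$ for $i\in\mathcal A_+$ and $\|y^\circ\|_\infty\le\sigma-\gamma$. With $z=c+Js$, the KKT conditions for $s^\circ$ give

$$D(s)=y^{\circ T}z+\sigma\|[z]^-\|_1\ge\gamma\,\nu(z).$$

Therefore

$$\nu\big(J(s-s^\circ)\big)\le\nu(z)+\nu(-z^\circ)\le D(s)/\gamma+\|z^\circ_{\mathcal A_0}\|_1,$$

and (a) follows from Lemmas 4.2 and 4.3. Condition (b) follows because $s^\circ=O(\|e\|)$, $D(s^\circ)=0$, and $D$ is Lipschitz continuous uniformly in $x$ and $H$. ∎

### 4.2. Local convergence with a (DQP) step.

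**THEOREM 4.5** ((DQP) local convergence result). *Suppose that the* SOSC *holds at $(x^*,y^*)$, that $y^*$ is the only multiplier vector at $x^*$, and that $\sigma>\|y^*\|_\infty$. Suppose also that the eigenvalues of all $B_k$ lie in a fixed compact subset of $(0,\infty)$. Then there is a $\delta_0>0$ with the following property.*

*Let $\|x_{k_0}-x^*\|\le\delta_0$, where $k_0=0$ or iteration $k_0-1$ of Algorithm* 2.1 *is successful. Then, whichever points are chosen in step* 2:

(i) *from iteration $k_0$ on, $x_{k+1}=x_k+s_k$ and no two consecutive iterations fail;*

(ii) *either the algorithm stops at $x^*$, or $x_k\to x^*$ Q-superlinearly and $y_k^{\rm P}\to y^*$ R-superlinearly;*

(iii) *if the Hessians of $f$ and $c$ are Lipschitz continuous near $x^*$, these rates are Q-quadratic and R-quadratic, respectively; and*

(iv) *if $\mathcal A_0=\emptyset$, then* (DQP) *has exactly one stationary point for each $k\ge k_0$.*

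*Proof.* Enlarge $\mathcal H$ so that it contains every $B_k$. Consider an iteration with $\Delta_k\ge\Delta_{\min}$ and $e_k$ small.

First apply Lemma 4.3 with $H=B_k$. The resulting step is $O(\|e_k\|)$, so it is interior to the trust region, and its multipliers are less than $\sigma$. It is therefore the solution of the strictly convex problem (2.1). By Lemma 4.3(i),

$$\|s_k^{\rm CP}\|\le\|s_k^{\rm P}\|=O(\|e_k\|),\qquad y_k^{\rm P}-y^*=O(\|e_k\|).\tag{4.4}$$

It follows that $H_k\in\mathcal H$. The value $\omega_k$ of (4.2) for $H=H_k$ is $o(\|e_k\|)$, and it is $O(\|e_k\|^2)$ in case (iii).

Next let $s^\circ$ be given by Lemma 4.3 for $H=H_k$. It satisfies all linearized constraints and is $O(\|e_k\|)$, so $s^\circ\in X_k$. We also have $s_k^{\rm CP}\in X_k$ and $\varepsilon_k=O(\|e_k\|^4)=O(\omega_k^2)$. Lemmas 3.3 and 4.4 now give

$$\|x_k+s_k-x^*\|=O(\omega_k),\qquad M_k(s_k)=M_k(s^\circ)+O(\omega_k^2).\tag{4.5}$$

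If $\mathcal A_0=\emptyset$, the same lemmas show that $s^\circ$ is the only stationary point. If $s_k^{\rm P}=0$, then $0$ minimizes $\ell_k$ and is stationary for (DQP), so (4.5) forces $e_k=0$.

It remains to show that the algorithm never returns to an earlier iterate. We follow the usual two-step argument for the watchdog technique [2], [3, section 15.3.2]. Since $z^\circ\ge0$ and $y^{*T}z^\circ=0$, Taylor's theorem gives

$$\begin{aligned}M_k(s^\circ)&=\mathcal L(x_k,y^*)+\nabla_x\mathcal L(x_k,y^*)^Ts^\circ+\tfrac12s^{\circ T}H_ks^\circ\\&=\mathcal L(x_k+s^\circ,y^*)+o(\|e_k\|^2)=f^*+o(\|e_k\|^2).\end{aligned}$$

Using (4.5) and $\phi(x_k+s_k)=M_k(s_k)+O(\|s_k\|^2)$, we obtain

$$M_k(s_k)=f^*+o(\|e_k\|^2),\qquad\phi(x_k+s_k)=f^*+O(\|e_k\|^2).\tag{4.6}$$

Since $D(0)$ is small, (3.2) and Lemma 4.4 also give $M_k(0)-M_k(s^\circ)\ge\frac12\lambda\|s^\circ\|^2-\frac12K\omega_k^2$. Hence

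$$\phi(x_k)-f^*\ge\tfrac14\lambda\|e_k\|^2.\tag{4.7}$$

Suppose that iteration $k$ starts with *fails* $=0$ and fails. The step is still taken and the radius is unchanged, so the estimates above apply at iteration $k+1$, with $e_{k+1}=o(\|e_k\|)$. Unless the algorithm stops at $x_{k+1}=x^*$, (4.6) gives

$$\rho_{k+1}=\frac{\phi(x_k)-f^*+o(\|e_k\|^2)}{\phi(x_k)-f^*+o(\|e_k\|^2)}.$$

By (4.7), this exceeds $\eta_s$ when $e_k$ is small.

Thus, for small $\delta_0$, one of iterations $k_0$ and $k_0+1$ is successful, and the hypotheses then hold again with a smaller error. Induction, (4.4), and (4.5) complete the proof. ∎

The SOSC is necessary for the first estimate in (4.5). At $x_k=x^*$ we have $s_k^{\rm CP}=0$, $H_k=H^*$, and $\omega_k=0$. Every short vector $d\in\mathcal C$ is feasible for (DQP), with $M_k(d)-M_k(0)=\frac12d^TH^*d$. If the SOSC fails, then (DQP) has a nonzero global minimizer.

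### 4.3. Local convergence with a classical SQP step.

Neither the predictor step nor the trust region is needed for localization. With the base point $0$, the descent-constraint turns (4.1) into

$$\underset{s}{\text{minimize}}\ \ g^Ts+\tfrac12s^THs\quad\text{subject to}\quad c+Js\ge0,\qquad g^Ts\le\sigma\|[c]^-\|_1.\tag{4.8}$$

**THEOREM 4.6** (classical SQP local convergence result). *Suppose that the* SOSC *holds at $(x^*,y^*)$, that $y^*$ is the only multiplier vector at $x^*$, and that $\sigma>\|y^*\|_\infty$. Let $(x,y)$ be sufficiently close to $(x^*,y^*)$, with $x\ne x^*$, and let $H=\nabla_{xx}\mathcal L(x,y)$.*

*Then* (4.8) *has a global minimizer. At every KKT point $s$ of* (4.8), *the last constraint is inactive, and every multiplier vector $y_+$ for $c+Js\ge0$ satisfies*

$$\|x+s-x^*\|+\|y_+-y^*\|=O(\omega).$$

*Consequently, for any choice of KKT points, the iteration $(x,y)\mapsto(x+s,y_+)$ either reaches $x^*$ or converges Q-superlinearly to $(x^*,y^*)$. The rate is Q-quadratic if the Hessians of $f$ and $c$ are Lipschitz continuous near $x^*$.*

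*Proof.* Up to a constant in the objective, (4.8) is (3.1) with the data of Lemma 4.4, $X=\{s:c+Js\ge0\}$, and $\bar w=0$. Here $\omega=o(\|e\|)$, while $\|\bar d\|=\|s^\circ\|\ge\frac12\|e\|$. Hence condition (c) of Lemma 3.3 holds, even if $0\notin X$.

That lemma gives a global minimizer and shows that $e+s=O(\omega)$ at every KKT point. If the last constraint were active, it would also give $s^\circ=O(\omega)$, which is impossible. Thus $(s,y_+)$ is a KKT pair of (4.1), and Lemma 4.3(i) applies. The rates follow from the bounds stated after (4.2). ∎

### 4.4. Local convergence with a stabilized SQP step.

We now drop all constraint qualifications. Let $\mathcal Y$ be the set of multiplier vectors at $x^*$, and define

$$r(x,y)=\|x-x^*\|+\operatorname{dist}(y,\mathcal Y),\qquad\mu(x,y)=\|\nabla_x\mathcal L(x,y)\|+\|\min(c(x),y)\|.$$

We use the following known error bound [5, 9]; see also [10, Proposition 3.1]. If the SOSC holds at $(x^*,y^*)$, then there is a $\kappa_1\ge1$ such that

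$$r(x,y)/\kappa_1\le\mu(x,y)\le\kappa_1r(x,y)\quad\text{for all }(x,y)\text{ near }(x^*,y^*).\tag{4.9}$$

Given $(x,y)$ with $\mu=\mu(x,y)>0$, let $H=\nabla_{xx}\mathcal L(x,y)$ and $\bar u=\max(0,y-c/\mu)$. Consider the subproblem

$$\begin{aligned}&\underset{s\in\mathbb R^n,\ u\in\mathbb R^m}{\text{minimize}}&&g^Ts+\tfrac12s^THs+\tfrac12\mu\|u\|^2\\&\text{subject to}&&c+Js+\mu(u-y)\ge0,\qquad g^Ts+\mu\bar u^T(u-\bar u)\le0.\end{aligned}\tag{4.10}$$

Without its last constraint, this is the stabilized SQP subproblem [4, 17]. The last constraint is the descent-constraint at the feasible point $(0,\bar u)$.

Let $(s,u)$ be any KKT point of (4.10), with multipliers $\pi\ge0$ and $\zeta\ge0$ for the two groups of constraints. We set

$$x_+=x+s,\qquad y_+=\pi/(1+\zeta).\tag{4.11}$$

The scaling accounts for the possibility that the descent-constraint is active.

**THEOREM 4.7** (stabilized SQP local convergence result). *Suppose that the* SOSC *holds at $(x^*,y^*)$ and that the Hessians of $f$ and $c$ are Lipschitz continuous near $x^*$. From every starting point sufficiently close to $(x^*,y^*)$, the iteration* (4.10)–(4.11) *is well defined. For any choice of KKT points and multipliers, it either terminates at a point of $\{x^*\}\times\mathcal Y$ or converges to such a point Q-quadratically.*

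*Proof.* Write $r=r(x,y)$. Problem (4.10) has the form (3.1) with

$$w=(s,\sqrt\mu\,u),\qquad\ell(w)=g^Ts,\qquad W=\operatorname{diag}(H,I),\qquad\bar w=(0,\sqrt\mu\,\bar u),$$

and $X=\{w:z(w)\ge0\}$, where $z(w)=c+Js+\mu(u-y)$.

For $d=(d_s,d_u)$ we have $\nu(Jd_s)\le\nu(Jd_s+\sqrt\mu\,d_u)+\sqrt{m\mu}\,\|d_u\|$. For small $\mu$, Lemma 4.2 therefore gives

$$d^TWd\ge\lambda_1\|d\|^2-2K_0\,\nu(Jd_s+\sqrt\mu\,d_u)^2,\qquad\lambda_1=\min(\lambda,\tfrac12).\tag{4.12}$$

We will use the following observation twice. Suppose that $w=(s,\sqrt\mu\,u)$ and $y'$ satisfy

$$\|s\|+\|u-y\|+\|y'-y\|=O(r),\qquad g+Hs-J^Ty'=O(r^2),\qquad\min(z(w),y')=0.\tag{4.13}$$

Then Taylor's theorem gives $\nabla_x\mathcal L(x+s,y')=O(r^2)$ and $c(x+s)=z(w)+O(r^2)$. By (4.9), it follows that $r(x+s,y')=O(r^2)$.

*The reference point.* Let $\hat y$ be the point of $\mathcal Y$ nearest to $y$. Define

$$\hat u=y+(c^*-c+Je)/\mu=\hat y+O(r),\qquad\hat w=(-e,\sqrt\mu\,\hat u),$$

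so that $z(\hat w)=c^*$. Note that $g-He-J^T\hat y=O(r^2)$ and that $\hat y_i\ge\gamma$ for $i\in\mathcal A_+$. For $w=\hat w+d\in X$ and $z=z(w)$, inequality (4.12) yields

$$\begin{aligned}M(w)-M(\hat w)&=\hat y^Tz+(g-He-J^T\hat y)^Td_s+\sqrt\mu\,(\hat u-\hat y)^Td_u+\tfrac12d^TWd\\&\ge\gamma\nu(z)-K_0\nu(z)^2+\tfrac12\lambda_1\|d\|^2-O(r^{3/2})\|d\|.\end{aligned}$$

Minimize $M$ over the part of $X$ in a small fixed ball about $\hat w$, as in Lemma 4.3. This gives a KKT point $w^\circ=(s^\circ,\sqrt\mu\,u^\circ)$ of $M$ on $X$ with $w^\circ-\hat w=O(r^{3/2})$. In particular, $s^\circ=O(r)$ and $u^\circ-y=O(r)$. Its KKT conditions are

$$g+Hs^\circ=J^Tu^\circ,\qquad\min(z(w^\circ),u^\circ)=0.$$

Thus (4.13) holds with $y'=u^\circ$. We conclude that $e+s^\circ=O(r^2)$, and hence that $z(w^\circ)_{\mathcal A}=O(r^2)$.

*The hypotheses of Lemma* 3.3. For $w\in X$ we have

$$D(w)=u^{\circ T}z(w)\ge\gamma\,\nu(z(w)),\qquad\nu\big(z(w)-z(w^\circ)\big)\le\nu(z(w))+O(r^2).$$

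By (4.12), condition (a) holds with $\lambda_1$ in place of $\lambda$ and with $\omega=r^2$. The vector $\bar u$ is bounded, because $c_{\mathcal A}=O(\mu)$ and $c_{\mathcal I}>0$. Hence $\bar w-w^\circ$ and $D(\bar w)$ are $O(\sqrt r)$, which gives (b). Condition (c) holds since $\bar w\in X$.

*An arbitrary KKT point.* By Lemma 3.3, problem (4.10) has KKT points, and each of them satisfies $w-w^\circ=O(r^2)$. Thus $s=O(r)$ and $u-y=O(r)$. The KKT conditions of (4.10) give

$$g+Hs-J^Ty_+=\frac{\zeta}{1+\zeta}Hs,\qquad y_+=\frac{u+\zeta\bar u}{1+\zeta},\qquad\min(z(w),y_+)=0.$$

If $\zeta=0$, then (4.13) holds with $y'=y_+$. If $\zeta>0$, then the descent-constraint is active, and the last assertion of Lemma 3.3 gives $w-\bar w=O(r^2)$. In that case $s=O(r^2)$ and $u-\bar u=O(r^{3/2})$, so (4.13) holds again.

In either case there is a constant $C_1$, independent of the choice made, such that

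$$r(x_+,y_+)\le C_1r^2,\qquad\|(x_+,y_+)-(x,y)\|\le C_1r.$$

If the starting point is close enough, the values $r_k$ at least halve at each step, and the total distance traveled is at most $2C_1r_0$. The iterates therefore stay where these estimates apply, and they converge to some $(x^*,y_\infty)$ with $y_\infty\in\mathcal Y$. Finally,

$$\|(x_{k+1},y_{k+1})-(x^*,y_\infty)\|\le2C_1r_{k+1}\le2C_1^2r_k^2\le4C_1^2\|(x_k,y_k)-(x^*,y_\infty)\|^2.\qquad∎$$

## 5. A counterexample for the (EIQP) step.

We now show that Theorem 4.5 is false for (EIQP). Let $x=(\xi,t)$, and consider

$$\text{minimize}\ \ p(\xi)=\xi-\xi^2+\tfrac73\xi^3-\tfrac78\xi^4\quad\text{subject to}\quad c_1=\xi-2t^2\ge0,\quad c_2=1-\xi\ge0.\tag{5.1}$$

We have $p'(\xi)=(1-\xi)^2+\xi^2(6-\frac72\xi)>0$ for $\xi\le1$. Hence the only KKT point is the global minimizer $x^*=0$, with $y^*=(1,0)$ and $H^*=\operatorname{diag}(-2,4)$. Linear independence, strict complementarity, and the SOSC all hold there.

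**THEOREM 5.1.** *Apply Algorithm* 2.1 *to* (5.1) *with $\sigma=2$, $B_k=I$, $\Delta_0\ge2$, and $\eta_s\le\frac18$, but let $s_k$ be a global minimizer of* (EIQP). *Start from $x_0=(-6t_0^2,t_0)$, where $t_0\neq0$ is sufficiently small. Then the even iterations fail, the odd iterations are successful, and*

$$x_{2k+1}\to(1,0),\qquad\frac{\|x_{2k+2}-x^*\|}{\|x_{2k}-x^*\|}\to\frac13.$$

*Proof.* Write $T=2t^2$. We follow two iterations, starting with *fails* $=0$, a radius of at least $2$, and a point satisfying

$$c_1=-aT,\qquad\xi=(1-a)T,\qquad3\le a\le5,\tag{5.2}$$

where $T>0$ is small. The point $x_0$ has this form with $a=4$.

At both iterates, the predictor step and its first multiplier $y$ are

$$s^{\rm P}=\big(y-p'(\xi),\,-4ty\big),\qquad y=\frac{p'(\xi)-c_1}{1+8T}.\tag{5.3}$$

Indeed, (5.3) solves the optimality conditions with the first linearized constraint active. The values found below satisfy $0<y<2$ and leave the second constraint and the trust region inactive. The Hessian is then $H=\operatorname{diag}(p''(\xi),4y)$.

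*First iteration.* Here $y=1+O(T)$ and $s^{\rm P}_1=(a-8)T+O(T^2)$. The left derivative of $M(\alpha s^{\rm P})$ at $\alpha=1$ is

$$(a-8)T+32T-2aT+O(T^2)=(24-a)T+O(T^2)>0.$$

The Cauchy step therefore has $\alpha<1$, and $\mathcal V=\{1\}$. The normal vector of the descent-constraint in (EIQP) is $(-1+O(T),\,O(|t|))$.

Let $u=\xi+s_1$. Since the radius is bounded by $\Delta_{\max}$, every feasible step satisfies $-\frac14\le u\le1$ when $t$ is small. The step with $(u,s_2)=(1,0)$ is feasible. On the feasible set,

$$M=P(u)+2ys_2^2+2\max(0,\,T+4ts_2-u),$$

where $P$ is the second-order Taylor polynomial of $p$ at $\xi$. This polynomial is strictly concave, and

$$P(u)=u-(1-7\xi)u^2+O(T^2),\qquad P(0)=O(T^2),\qquad P(1)=-7(a-1)T+O(T^2).$$

For $0\le u\le1$, concavity gives $M\ge P(1)$, with equality only at $(u,s_2)=(1,0)$. For $-\frac14\le u\le0$,

$$M\ge\big(P(u)-2u\big)+2T+\big(8ts_2+2ys_2^2\big)\ge-2T+O(T^2)>P(1).$$

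The global minimizer is thus unique, and the trial point is $(1,t)$. We have

$$\phi(x)=(1+a)T+O(T^2),\qquad\Delta M(s)=(8a-6)T+O(T^2),\qquad\phi(1,t)=\tfrac{35}{24}.$$

The iteration fails, but the step is taken.

*Second iteration.* At $(1,t)$ we have $p'(1)=\frac52$ and $p''(1)=\frac32$, so (5.3) gives $y=\frac32+O(T)$. Hence $H$ is positive definite. Both $0$ and $s^{\rm P}$ satisfy the linearized constraints, so $\mathcal V=\emptyset$.

The minimizer of (4.1) and its first multiplier $\pi$ are determined by

$$\tfrac52+\tfrac32s_1=\pi,\qquad ys_2=-t\pi,\qquad1-T+s_1-4ts_2=0.$$

This gives $\pi=1+O(T)$, $s_1=-1+O(T)$, and $s_2=-\frac23t\,(1+O(T))$. This step satisfies the descent-constraint by convexity, and it lies in the trust region. It is therefore the unique minimizer of (EIQP).

The new point has $t_+=\frac13t\,(1+O(T))$ and $c_1=-2s_2^2$. So it has the form (5.2) with $a_+=4+O(T)$, and its merit value is $\frac59T+O(T^2)$. The ratio in step 3 is

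$$\frac{a+4/9}{8a-6}+O(T)>\frac18,$$

and the iteration is successful. The radius has not decreased, so the argument repeats. Since $\|x\|=|t|(1+O(T))$ at points of the form (5.2), the stated limits follow. ∎

The failure comes from linearizing the penalty term. The constraint in (EIQP) continues to credit a step for increasing the linearized $c_1$ after its violation has been removed, whereas the constraint in (DQP) does not. The value $p''(0)=-2$ is tuned so that the distant step predicts a decrease of only $O(T)$, which lets the two-step cycle pass the ratio test. With (DQP) in place of (EIQP), Theorem 4.5 gives Q-quadratic convergence from the same starting points.

## 6. Conclusions.

A descent-constraint that retains the penalty term selects the Newton-like solutions of an indefinite SQP subproblem. Near a solution satisfying the hypotheses of [1], with a large enough penalty parameter, or those of [4] in the stabilized case, the QP solver may return any KKT point. For the Gould–Robinson algorithm it may also stop at an approximate one.

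The closest earlier results concern the converse implication. Gould and Robinson [8, Lemmas 3.10 and 3.11] proved that the nearby SQP solution defines a descent direction. Izmailov and Solodov [13] proved descent for the $\ell_1$-penalty function under second-order sufficiency and uniqueness of the multipliers. Our results show that imposing descent in turn forces a KKT point to be nearby, including any KKT point created by the added constraint.

There are other ways to avoid distant solutions. One may hot start an active-set solver, as suggested in [8], or replace the indefinite inequality constrained QP by subproblems based on an active-set estimate [6, 18]. These approaches prescribe the solver or change the type of subproblem. One may also bound the step in terms of an optimality residual. That requires a norm and a scale, and the example after Theorem 3.2 shows that a step bound can fail at base points where the descent-constraint succeeds.

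Our analysis covers finitely many smooth inequality constraints, and we have not treated the piecewise linear-quadratic setting of [10]. Theorems 4.6 and 4.7 concern local iterations with exact KKT points. The practical effect of the modified constraint has not been tested numerically.
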